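\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{The Limits of Constant-Time Algorithms for\\ Continuous Equality Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous equality knapsack problems whose objective is fixed and preprocessed, so that only the number of variables and the budget are input. Fravel, Hildebrand and Travis solve such problems in a constant number of operations when the objective is an antisymmetric sigmoid. We determine how far this extends among non-affine real-analytic objectives, in a model that allows real constants, rounding, and any fixed globally subanalytic map at unit cost. A constant number of operations suffices if and only if the contact points of each supporting line are commensurable. This always holds with one inflection point, but can fail with two, or with three under antisymmetry. For the Chebyshev polynomial $T_d$, $d\ge2$, it holds only when $d\in\{2,3,4,6\}$. For every other $d$, each constant-time algorithm exceeds the optimal duality gap by a factor $\Omega(n^{\varphi(d)-2})$ on infinitely many instances. Constant time is also impossible for the probit objective itself once the variables have two suitably chosen ranges.
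\end{abstract}

\section{Introduction}

We consider a knapsack problem in which the variables come in finitely many types.

\begin{definition}
For $\ell=1,\dots,p$, fix a compact interval $I_\ell$ of positive length and a non-affine function $f_\ell$ that is real-analytic on a neighborhood of $I_\ell$. The Typed Nonlinear Continuous Knapsack problem is
\begin{equation}\tag{TNK}\label{TNK}
\max\Big\{F(\mathbf x)=\sum_{i=1}^n f_{\ell(i)}(x_i)\ :\ \sum_{i=1}^n x_i=M,\ x_i\in I_{\ell(i)}\Big\},
\end{equation}
where $n_\ell$ of the variables have type $\ell(i)=\ell$. An instance is a tuple $(n_1,\dots,n_p,M)$ for which the problem is feasible.
\end{definition}

The case $p=1$ is the symmetric problem of Fravel, Hildebrand and Travis \cite{FHT}. They assume that $f$ is antisymmetric about a point, strictly convex to its left and strictly concave to its right. After precomputing one tangency point $d_0$, they obtain an optimal solution from at most three candidates, by rounding $M$ and $M/d_0$. They suggest non-uniform variable bounds as a next step. We ask for which objectives and bounds any algorithm of this kind can exist.

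The answer depends on an arithmetic property of the supporting lines. For $\lambda\in\R$ let
\[
f_\ell^*(\lambda)=\max_{x\in I_\ell}\big(f_\ell(x)-\lambda x\big),
\]
and let $C_\ell(\lambda)$ be the set of maximizers, which we call \emph{contact points}. It is finite by analyticity. Let $\Lambda(\lambda)\subset\R$ be the additive group generated by the differences $a-b$ with $a,b\in C_\ell(\lambda)$, for all $\ell$. We call \eqref{TNK} \emph{commensurable} if $\Lambda(\lambda)$ is discrete for every $\lambda$. Equivalently, for each $\lambda$ the nonzero differences are rational multiples of one another.

We measure a feasible solution against the Lagrangian bound:
\[
\gap(\mathbf x)=\min_\lambda\Big(\lambda M+\sum_\ell n_\ell f^*_\ell(\lambda)\Big)-F(\mathbf x)\ \ge 0 .
\]
The gap of an optimal solution is the duality gap, denoted $\Delta^*$.

For the lower bound we want a generous model of computation. Call a set or map \emph{definable} if it is globally subanalytic, that is, first-order definable with real parameters from $+$, $\times$, $<$ and analytic functions restricted to compact boxes.

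\begin{definition}
A \emph{scheme} consists of definable functions $G_1,\dots,G_s$ and a definable map $G$. On input $w$ it computes the integers
\[
z_i=\lfloor G_i(w,z_1,\dots,z_{i-1})\rfloor,\qquad i=1,\dots,s,
\]
and returns $G(w,z_1,\dots,z_s)$. For \eqref{TNK}, the input is an instance and the output is a fixed-length list of triples (type, value, multiplicity) that describes a feasible solution. The scheme \emph{solves} \eqref{TNK} if this solution is always optimal.
\end{definition}

Consider an algorithm that stores finitely many exact real constants and takes a bounded number of steps. A step may be an arithmetic operation, a comparison, a floor, an evaluation of $f_\ell$ or a derivative on $I_\ell$, or a root of a polynomial of fixed degree. Every such algorithm is a scheme: unfold it into a finite tree, extend partial operations by zero, compute the floors at all nodes, and select the output by a definable case distinction. In particular, the algorithm of \cite{FHT} is a scheme when $f$ is analytic. Preprocessing is unrestricted, except that it may not depend on the instance.

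\paragraph{Prior work}
For identical sigmoids, A\u{g}ral\i{} and Geunes \cite{AG} and Srivastava and Bullo \cite{SB} give algorithms whose running time is polynomial in $n$, and \cite{FHT} reduces this to a constant under antisymmetry. Aubin and Ekeland \cite{AE} bound the duality gap of separable problems, and Dey and Xu \cite{DX} give smoothness conditions under which it tends to zero. Hochbaum \cite{Ho} proves lower bounds for concave allocation when the objective is part of the input. We know of no earlier lower bound for a fixed, preprocessed objective.

Lower bounds for computing with the floor operation were given by Just, Meyer auf der Heide and Wigderson \cite{JMW}, Mansour, Schieber and Tiwari \cite{MST}, and van den Dries and Moschovakis \cite{DMo}. From this literature we take the idea of restricting the input to a progression on which the floors become polynomials. Those bounds have explicit rates, but they concern integer or rational constants. In such a model one cannot even store an irrational $d_0$. Formulas with real constants and floors but no division are the generalized polynomials, whose recurrence is described by Bergelson and Leibman \cite{BL}. Konieczny \cite{Ko} studies them by separating bounded from divergent components, as we also do. Our setting adds division, roots and analytic functions.

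\paragraph{Contributions and outline}
Our main result (Theorem~\ref{thm:dichotomy}) is that a scheme solves \eqref{TNK} if and only if the problem is commensurable. Otherwise no scheme even comes within a constant factor of $\Delta^*$. The following cases are worked out, all for analytic objectives.
\[
\begin{array}{l|l|l}
\textbf{Objective}&\textbf{Variable ranges}&\textbf{Solved by a scheme?}\\\hline
\text{at most one inflection point}&\text{one interval}&\text{always}\\
-x(1-x)(x-\alpha)^2,\ 0<\alpha<1&[0,1]&\text{iff }\alpha\in\Q\\
T_d,\ d\ge2&[-1,1]&\text{iff }d\in\{2,3,4,6\}\\
\text{any sigmoid}&\text{none in the interior of another}&\text{always}\\
\text{any sigmoid}&\text{two suitable nested intervals}&\text{no}
\end{array}
\]
Section~\ref{sec:structure} treats the commensurable case. Section~\ref{sec:schemes} proves the main tool (Theorem~\ref{thm:noconv}): no scheme can produce nonzero Diophantine approximation errors that tend to zero. Section~\ref{sec:lower} derives the lower bounds. They exclude every constant number of operations, but do not give a growth rate for that number.

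\section{Structure of Optimal Solutions}\label{sec:structure}

We use two standard facts; see van den Dries and Miller \cite{DM}.
\begin{enumerate}[(D1)]
\item First-order constructions, such as limits and infima, preserve definability. A point can be chosen definably from each member of a definable family of nonempty sets.
\item Given finitely many definable functions and sets, $\R^i$ has a finite partition into locally closed \emph{cells} that is compatible with the sets and has the following property. Near each point of a cell, the restriction of each function to the cell extends analytically to an open subset of $\R^i$. In particular, a countable definable set is finite, and a definable function of one variable has constant sign immediately to the right or left of any point, and near $+\infty$.
\end{enumerate}

Say that $\lambda$ \emph{supports} an instance if
\[
\sum_\ell n_\ell\min C_\ell(\lambda)\ \le\ M\ \le\ \sum_\ell n_\ell\max C_\ell(\lambda).
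\]
For fixed $\lambda$, the \emph{cost} $g_\ell(x)=f_\ell^*(\lambda)+\lambda x-f_\ell(x)$ is nonnegative on $I_\ell$ and vanishes exactly on $C_\ell=C_\ell(\lambda)$.

\begin{lemma}\label{lem:dual}
Every instance is supported by some $\lambda$, and for any such $\lambda$ we have $\gap(\mathbf x)=\sum_i g_{\ell(i)}(x_i)$. Only finitely many $\lambda$ have $\Lambda(\lambda)\ne\{0\}$.
\end{lemma}
\begin{proof}
The convex function $f_\ell^*$ has subdifferential $[-\max C_\ell(\lambda),-\min C_\ell(\lambda)]$. So the supporting $\lambda$ are the minimizers of $\lambda M+\sum n_\ell f_\ell^*(\lambda)$. By feasibility, this function is nondecreasing for large $\lambda$ and nonincreasing for large $-\lambda$, so a minimizer exists. The formula follows from $\sum x_i=M$. If $\Lambda(\lambda)\neq\{0\}$, then $\lambda$ is a kink of some $f_\ell^*$. The kinks form a countable definable set, which is finite.
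\end{proof}

For fixed $\lambda$, list the contact points of all types as $\mathbf a=(a_1,\dots,a_m)$, each labeled with its type. Call $\mathbf v\in\Z^m$ \emph{balanced} if its entries sum to zero within each type. Then $\Lambda(\lambda)=\{\mathbf a\cdot\mathbf v:\mathbf v\text{ balanced}\}$.

\begin{theorem}[Structure of commensurable problems]\label{thm:structure}
Suppose that \eqref{TNK} is commensurable. There are a constant $B$ and a finite set $\mathcal L$ of linear forms in $(n_1,\dots,n_p,M)$ such that every instance has an optimal solution of the following kind. After at most $B$ variables are removed, the rest split into one group for each type and one extra group. Each group is empty or consists of equal variables of a single type. The size of the extra group is within $B$ of $L(n_1,\dots,n_p,M)$ for some $L\in\mathcal L$.
\end{theorem}

This is a nonlinear analogue of Gomory's theorem \cite{Go} that, for an integer program with a fixed matrix and a right-hand side deep in a basis cone, the nonbasic variables may be taken bounded.

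\begin{proof}
Put $0\in\mathcal L$. If the instance is supported by a $\lambda$ with $\Lambda(\lambda)=\{0\}$, then placing each variable at the unique contact point of its type is optimal. By Lemma~\ref{lem:dual}, it remains to treat the instances supported by one fixed $\lambda$. We drop the subscript of $g$ when the type is clear, and let $W$ be the largest length of an $I_\ell$. No constant below depends on the instance.

\smallskip\noindent\textbf{I.} [Clusters] Start with all variables at $\min C_\ell$ and raise them to $\max C_\ell$ one at a time until the sum reaches $M$. At most one variable ends off a contact point, so the optimal cost is bounded.

Choose $\eta>0$ so small that the closed $\eta$-neighborhoods in $I_\ell$ of the points of $C_\ell$ are disjoint. By analyticity we may also assume that, on each neighborhood, $g$ increases strictly away from the contact point and is strictly convex or strictly concave. Let $J_j$ be the neighborhood of $a_j$ in the convex case, and $J_j=\{a_j\}$ in the concave case, which occurs only at an endpoint of $I_\ell$. The variables in $J_j$ that have the type of $a_j$ form \emph{cluster} $j$, of size $k_j$. All other variables are \emph{stray}.

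Consider any optimal solution. At most one variable lies in the interior of each concave neighborhood, since two could be pulled apart. Every other stray variable has cost bounded away from zero. Hence there are at most $B_1$ stray variables, for a constant $B_1$. By strict convexity, the variables of cluster $j$ share a value $y_j$. No two nonempty clusters have displacements $y_j-a_j$ of opposite signs, since otherwise one variable from each could move toward its contact point.

\smallskip\noindent\textbf{II.} [Bounded displacement] We claim that $\delta=\sum k_j(y_j-a_j)$ satisfies $|\delta|\le B_2:=(B_1+2)W$. By symmetry, suppose that $\delta>B_2$. If each nonempty cluster belongs to the largest contact point of its type, then
\[
M\ge\sum n_\ell\max C_\ell-B_1W+\delta,
\]
so $\lambda$ does not support the instance. Otherwise, raise one variable of a lower cluster to $\max C_\ell$. The other displacements sum to more than $W$, so we can compensate by lowering clustered variables toward their contact points. This strictly reduces the cost, a contradiction.

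\smallskip\noindent\textbf{III.} [Exchange] Call $S\subset\{1,\dots,m\}$ \emph{dependent} if some nonzero balanced $\mathbf v$ supported on $S$ has $\mathbf a\cdot\mathbf v=0$. We find a constant $B_3$ with the following property. If $S=\{j:k_j>B_3\}$ is dependent for an optimal solution, then another optimal solution has a strictly smaller $S$.

Fix one $\mathbf v$ for each dependent set. Let $\delta_S$ be the total displacement of the clusters in $S$. By symmetry assume $0\le\delta_S\le B_2$. Let $t$ be the least positive integer for which $\mathbf k'=\mathbf k+t\mathbf v$ has $k'_j\le B_3$ for some $j\in S$. Then $k'_j>B_3-\|\mathbf v\|_\infty$ for all $j\in S$, and we take $B_3\ge\|\mathbf v\|_\infty$. It suffices to give the clusters in $S$ the sizes $\mathbf k'$ and total displacement $\delta_S$ at no extra cost. If $\delta_S=0$, we place them at their contact points.

Suppose that $\delta_S>0$. For $\sigma\ge0$ let
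\[
\psi_j(\sigma)=\min_{x\in J_j}\big(g(x)-\sigma(x-a_j)\big).
\]
The unique minimizer $y_j(\sigma)$ is continuous and nondecreasing, with $y_j(0)=a_j$. Some $J_j$ with $j\in S$ extends to the right of $a_j$. So there is a largest $\sigma_0$ with $y_j(\sigma_0)=a_j$ for all $j\in S$. By (D2) there is $\sigma_1>\sigma_0$ such that, after replacing $\mathbf v$ by $-\mathbf v$ if necessary,
\[
\sum_{j\in S}v_j\psi_j(\sigma)\le0\qquad\text{for all }\sigma\in[\sigma_0,\sigma_1].
\]
We form $\mathbf k'$ with this sign of $\mathbf v$. Some $j\in S$ has $y_j(\sigma_1)>a_j$, and we require
\[
(B_3-\|\mathbf v\|_\infty)\,(y_j(\sigma_1)-a_j)\ge B_2 .
\]
There are finitely many sets $S$ and two signs of $\delta_S$, so one $B_3$ meets all the requirements. By the intermediate value theorem, $\sum_{j\in S}k_j'(y_j(\sigma)-a_j)=\delta_S$ for some $\sigma\in[\sigma_0,\sigma_1]$. Placing $k_j'$ variables at $y_j(\sigma)$ then costs
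\[
\sum_{j\in S}k'_j\psi_j(\sigma)+\sigma\delta_S\ \le\ \sum_{j\in S}k_j\psi_j(\sigma)+\sigma\delta_S\ \le\ \sum_{j\in S}k_j\,g(y_j),
\]
as required.

\smallskip\noindent\textbf{IV.} [Counting] Take an optimal solution whose set $S$ is not dependent. Since $\Lambda(\lambda)$ is discrete, two different pairs of same-type points in $S$ would make $S$ dependent. So $S$ has at most one point of each type, except that one type $\ell_0$ may have two. Remove the at most $B_1+mB_3$ variables outside the clusters in $S$.

If no type has two points, the extra group is empty. Otherwise let $b_{\ell_0}$ and $b'$ be the two points. For $\ell\ne\ell_0$, let $b_\ell$ be the point of type $\ell$ in $S$, or any point of $C_\ell$ if there is none. If the cluster of $b'$ has size $k$, then
\[
M-\sum_\ell n_\ell b_\ell=\sum_i\big(x_i-b_{\ell(i)}\big)=k\,(b'-b_{\ell_0})+O(1).
\]
This cluster is the extra group, and $L=(M-\sum n_\ell b_\ell)/(b'-b_{\ell_0})$ is one of finitely many forms.
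\end{proof}

\begin{corollary}\label{cor:upper}
If \eqref{TNK} is commensurable, then a scheme solves it.
\end{corollary}
\begin{proof}
Compute $\lfloor L\rfloor$ for each $L\in\mathcal L$, and regard each removed variable as a group of size one. Theorem~\ref{thm:structure} leaves a bounded number of candidates for the types and sizes of the groups. Each size is an affine function of the $n_\ell$ and these floors. For each candidate with nonnegative sizes, choosing the values is a definable optimization problem of bounded dimension. By (D1), an optimal candidate and its values can be selected definably.
\end{proof}

Note that this last step is a single operation in our model, although in practice it may require numerical work that does not grow in dimension with $n$.

\section{The Integers Computed by a Scheme}\label{sec:schemes}

Throughout this section we fix a scheme whose input is a positive integer $N$, and write $z_1(N),\dots,z_s(N)$ for the integers it computes. We need two further published results. A \emph{Puiseux polynomial} is a finite sum $\sum_{j\ge0}h_j(\theta)N^{j/e}$, where $e$ is a positive integer and the $h_j$ are definable functions of $\theta\in\R^i$.

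\begin{enumerate}[(D1)]\setcounter{enumi}{2}
\item For each definable $G(N,\theta)$ there is a Puiseux polynomial $P$ such that $G(N,\theta)-P(N,\theta)\to0$ as $N\to\infty$, for every fixed $\theta$.
\item For each $D$ there are $\gamma>0$ and $Q_0$ with the following property. For all real $\beta_1,\dots,\beta_D$ and all $Q\ge Q_0$, there is a positive integer $q\le Q$ such that each $\beta_jq^j$ is within $Q^{-\gamma}$ of an integer.
\end{enumerate}

Fact (D4) is a case of the theorem on simultaneous small fractional parts; see Schmidt \cite{Sc} and Maynard \cite[Corollary 1.2]{Ma}. Fact (D3) follows from the preparation theorem of Parusi\'nski and Lion--Rolin, in the form given in \cite[Theorem 2.4, Remark 2.5, Lemma 2.6]{CM}. That theorem splits the $\theta$-space into finitely many pieces. Over each piece, and for $N$ above a threshold depending on $\theta$,
\[
G=a(\theta)N^{r}\,U\big(a_1(\theta),\dots,a_k(\theta),\,b(\theta)N^{1/e},\,c(\theta)N^{-1/e}\big).
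\]
Here $re\in\Z$, the arguments of $U$ are bounded, and $U$ is analytic on the closure of their range. Boundedness forces $b=0$. Expanding $U$ in its last argument gives (D3), and the coefficients are definable because they are iterated limits.

\subsection{Normal Form}

We first separate the growth in $N$ from a bounded tuple of fractional parts. Write $\theta^i=(\theta_1,\dots,\theta_i)$.

\begin{lemma}\label{lem:normal}
For $i=1,\dots,s$ there are Puiseux polynomials $P_i(N,\theta^{i-1})$ and $Z_i(N,\theta^i)$, a real number $\omega_i$, a definable function $\rho_i(\theta^i)$, and a sequence $\theta_i(N)$ such that, for all integers $N\ge1$,
\begin{enumerate}[(a)]
\item $\theta_i(N)\in(\omega_i,\omega_i+1)$ and $\theta_i(N)\equiv P_i(N,\theta^{i-1}(N))\pmod 1$, and
\item if $N>\rho_i(\theta^i(N))$, then $z_j(N)=Z_j(N,\theta^j(N))$ for all $j\le i$.
\end{enumerate}
\end{lemma}
\begin{proof}
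We use induction on $i$, with $\rho_0=0$. By (D3), write
\[
G_i\big(N,Z_1(N,\theta^1),\dots,Z_{i-1}(N,\theta^{i-1})\big)=P_i(N,\theta^{i-1})+R(N,\theta^{i-1}),
\]
where $R\to0$ for each fixed $\theta^{i-1}$. Choose $\omega_i$ that is congruent modulo $1$ to none of the countably many numbers $P_i(N,\theta^{i-1}(N))$. Then (a) defines $\theta_i(N)$.

Fix $\theta^i\in\R^{i-1}\times(\omega_i,\omega_i+1)$. The remainder $R$ tends to zero and eventually has constant sign. So $\lfloor\theta_i+R(N,\theta^{i-1})\rfloor$ equals an integer $\chi(\theta^i)$ for all large real $N$. The function $\chi$ takes finitely many values and is definable. Let $\rho(\theta^i)$ be the infimum of the thresholds in $[1,\infty)$ beyond which the equality holds. This is also definable. Extend both functions by zero and set
\[
Z_i=P_i-\theta_i+\chi,\qquad \rho_i=\max(\rho_{i-1},\rho).
\]
At $\theta^i=\theta^i(N)$ the number $P_i-\theta_i$ is an integer. Thus $\lfloor P_i+R\rfloor=P_i-\theta_i+\lfloor\theta_i+R\rfloor$, which gives (b).
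\end{proof}

\subsection{Recurrence}

The normal form is useful only if $\theta^s(N)$ does not simply drift toward the boundary of a cell, where thresholds can blow up and coefficients can vanish. The next lemma rules this out.

\begin{lemma}\label{lem:recur}
For any finite partition of $\R^s$ into cells, there are a cell $\Gamma$, a point $\theta^*\in\Gamma$, and integers $N_l\to\infty$ such that $\theta^s(N_l)\in\Gamma$ and $\theta^s(N_l)\to\theta^*$.
\end{lemma}
\begin{proof}
Let $E$ be a common denominator of the exponents in $P_1,\dots,P_s$. For integers $u\ge1$ put $\vartheta^i(u)=\theta^i(u^E)$. For $i<s$, partition $\R^i$ into cells by applying (D2) to the coefficients of $P_{i+1}$. For $i=s$, use the given partition.

\smallskip\noindent\textbf{I.} [A base point] We construct open sets $U_i\subset U_{i-1}\times\R$ and cells $\Gamma_i$ such that some $\vartheta^i(u)$ lies in $U_i$, and every $\vartheta^i(u)$ in $U_i$ lies in $\Gamma_i$. Start with $U_0=\Gamma_0=\R^0$.

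Given $U_{i-1}$, let $Y$ be the nonempty set of points $\vartheta^i(u)$ in $U_{i-1}\times\R$. A finite union of nowhere dense sets is nowhere dense. So for some cell $\Gamma_i$, the closure of $Y\cap\Gamma_i$ contains a nonempty relatively open subset $V$ of $Y$. Since $\Gamma_i$ is locally closed, $\Gamma_i=\overline{\Gamma_i}\cap O$ for an open set $O$. The set $V$ meets $\Gamma_i$. Hence $V\cap O$ is nonempty, relatively open in $Y$, and contained in $\Gamma_i$. Choose an open $U_i\subset U_{i-1}\times\R$ with $Y\cap U_i=V\cap O$.

Now fix $u_0$ with $\vartheta^s(u_0)\in U_s$. Then $\vartheta^i(u_0)\in U_i\cap\Gamma_i$ for every $i$.

\smallskip\noindent\textbf{II.} [Long progressions] We prove the following claim by induction on $i$. There is $\kappa\in(0,1]$ such that, for all large $X$, there are a positive integer $q\le X^i$ and a holomorphic map $\Theta$ from the disc $|t|\le X^\kappa$ to $\mathbb C^i$ satisfying
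\begin{enumerate}[(i)]
\item $\Theta$ is real for real $t$, and $\|\Theta(t)-\vartheta^i(u_0)\|_\infty\le X^{-\kappa}$ on the disc, and
\item $\Theta(t)=\vartheta^i(u_0+qt)$ for all integers $0\le t\le X^\kappa$.
\end{enumerate}
For $i=0$, take $q=\kappa=1$. Assume the claim for some $i<s$.

Write $P_{i+1}(u^E,\theta)=\sum_jh_j(\theta)u^j$, a polynomial in $u$. Near $\vartheta^i(u_0)$, each $h_j|_{\Gamma_i}$ extends to a bounded holomorphic function $\tilde h_j$ that is real at real points. For large $X$, the function
\[
H(t)=\sum_j\tilde h_j(\Theta(t))\,(u_0+qt)^j
\]
is holomorphic on $|t|\le X^\kappa$. It is bounded there by $X^A$, where $A$ does not depend on $X$. At an integer $t\in[0,X^\kappa]$, the point $\Theta(t)=\vartheta^i(u_0+qt)$ lies in $U_i$ and hence in $\Gamma_i$. Therefore
\begin{equation}\label{eq:H}
H(t)\equiv\theta_{i+1}\big((u_0+qt)^E\big)\pmod1 .
\end{equation}

Expand $H(t)=\sum_j\beta_jt^j$. The $\beta_j$ are real, and Cauchy's estimate gives $|\beta_j|\le X^{A-\kappa j}$. Fix $D$ with $\kappa D/2\ge A+1$. For large $X$ and $|t|\le X^{\kappa/2}$, the terms with $j>D$ contribute at most $X^{-1}$. Apply (D4) with $Q=X^{\kappa/4}$, and put $\gamma'=\gamma\kappa/4$. We obtain a positive integer $q'\le X^{\kappa/4}$ and integers $b_j$ with
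\[
|\beta_jq'^j-b_j|\le X^{-\gamma'}\qquad(1\le j\le D).
\]
Let $\kappa'=\min\{\kappa/4,\ \gamma'/(D+2)\}$ and define
\[
\Theta_{i+1}(t)=\theta_{i+1}(u_0^E)+H(q't)-\beta_0-\sum_{j=1}^Db_jt^j .
\]
For $|t|\le X^{\kappa'}$ and large $X$,
\[
|\Theta_{i+1}(t)-\theta_{i+1}(u_0^E)|\ \le\ DX^{\kappa'D-\gamma'}+X^{-1}\ \le\ X^{-\kappa'} .
\]
By \eqref{eq:H} at $t=0$, we have $\beta_0\equiv\theta_{i+1}(u_0^E)\pmod 1$. So at an integer $t\in[0,X^{\kappa'}]$, the number $\Theta_{i+1}(t)$ is congruent to $\theta_{i+1}((u_0+qq't)^E)$. For large $X$ both lie in the open interval $(\omega_{i+1},\omega_{i+1}+1)$, so they are equal. The claim for $i+1$ holds with exponent $\kappa'$, step $qq'$, and map $(\Theta(q't),\Theta_{i+1}(t))$.

\smallskip\noindent\textbf{III.} [Conclusion] Apply the claim with $i=s$ and $t=\lfloor X^\kappa\rfloor$, and let $X\to\infty$. This gives integers $u_l\to\infty$ with $\vartheta^s(u_l)\to\vartheta^s(u_0)$. These points eventually lie in $U_s$, and hence in $\Gamma_s$. Take $N_l=u_l^E$.
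\end{proof}

\begin{theorem}[No vanishing errors]\label{thm:noconv}
Let $\alpha_0,\dots,\alpha_s$ be real and let $\delta(N)=\alpha_0+\sum_i\alpha_iz_i(N)$. If $\delta(N)\to0$, then $\delta(N)=0$ for infinitely many $N$.
\end{theorem}
\begin{proof}
Write the Puiseux polynomial $\alpha_0+\sum\alpha_iZ_i$ as $\sum_{j\ge0}h_j(\theta)N^{j/e}$. Apply (D2) to $\rho_s$, the $h_j$, and the zero sets of the $h_j$. Take $\Gamma$, $\theta^*$ and $N_l$ from Lemma~\ref{lem:recur}. Since $\rho_s$ is continuous on $\Gamma$, we have $N_l>\rho_s(\theta^s(N_l))$ for large $l$. Lemma~\ref{lem:normal} then gives
\[
\delta(N_l)=\sum_{j\ge0}h_j(\theta^s(N_l))\,N_l^{j/e}.
\]
Suppose that some $h_j$ is nonzero on $\Gamma$, and take the largest such $j$. Then $\delta(N_l)/N_l^{j/e}\to h_j(\theta^*)\ne0$, which contradicts $\delta(N)\to0$. So all $h_j$ vanish on $\Gamma$, and $\delta(N_l)=0$ for all large $l$.
\end{proof}

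For example, no scheme produces positive integers $q(N)$ for which the distance from $q(N)\sqrt2$ to $\Z$ tends to zero. Some restriction on the operations is necessary here. With the unrestricted exponential, $\lfloor2^{N^2+N}\beta\rfloor-2^N\lfloor2^{N^2}\beta\rfloor$ reads an arbitrary table from the binary digits of one constant $\beta$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Incommensurable Contact Points}

Suppose that $\Lambda=\Lambda(\lambda)$ is not discrete, so that it is dense in $\R$. Let $m_\ell=|C_\ell|$, and fix a rational number $\tau\notin\Lambda$ with
\[
0<\tau\le\sum_\ell m_\ell\max C_\ell-\sum_ja_j .
\]
Such a $\tau$ exists because the right side is positive and the finitely generated group $\Lambda\cap\Q$ is cyclic. For each $N\geq1$, consider the instance
\begin{equation}\label{eq:inst}
n_\ell=m_\ell N,\qquad M=N\sum_ja_j+\tau .
\end{equation}
It has $n=mN$ variables and is supported by $\lambda$. Let $\nu\ge1$ be the largest order to which a cost $g_\ell$ vanishes at one of its contact points.

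\begin{theorem}\label{thm:lower}
On the instances \eqref{eq:inst}, we have $0<\Delta^*=o(n^{1-\nu})$. However, for every scheme there is $\kappa>0$ such that its output has gap at least $\kappa n^{1-\nu}$ for infinitely many $N$.
\end{theorem}
\begin{proof}
Given a feasible $\mathbf x$, assign each variable to the nearest contact point of its type, breaking ties to the left. Let $k_j$ be the number assigned to $a_j$, and define the residual
\[
\delta=M-\mathbf a\cdot\mathbf k=\tau-\mathbf a\cdot(\mathbf k-N\mathbf 1).
\]
The vector $\mathbf k-N\mathbf 1$ is balanced and $\tau\notin\Lambda$, so $\delta\ne0$. By analyticity and compactness, there is $\kappa_0>0$ with $g_\ell(x)\ge\kappa_0\operatorname{dist}(x,C_\ell)^\nu$ on each $I_\ell$. The $n$ distances sum to at least $|\delta|$. Lemma~\ref{lem:dual} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\gap(\mathbf x)\ \ge\ \kappa_0\,|\delta|^\nu\,n^{1-\nu}\ >0 .
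\end{equation}

Now let $\mathbf x$ be the output of a scheme. The instance is an affine function of $N$, and each $k_j$ is a definable function of the output list. So we obtain a scheme with input $N$ whose integers include $N,k_1,\dots,k_m$. The residual is an affine combination of these integers and is never zero. By Theorem~\ref{thm:noconv}, it does not tend to zero. Thus \eqref{eq:jensen} gives the lower bound.

It remains to bound $\Delta^*$ from above. Label the contact points so that the cost vanishes to order $\nu$ at $a_1$. Given a balanced $\mathbf v$ with $\|\mathbf v\|_\infty\le N/2$, place $N+v_j$ variables at each $a_j$. Then spread $\varepsilon=\tau-\mathbf a\cdot\mathbf v$ equally over the at least $N/2$ variables at $a_1$. This is feasible if $|\varepsilon|/N$ is small and, when $a_1$ is an endpoint, $\varepsilon$ points into the interval. Its gap is
\begin{equation}\label{eq:spread}
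O\big(|\varepsilon|^\nu\,n^{1-\nu}\big).
\end{equation}
Since $\Lambda$ is dense, we can choose $\mathbf v=\mathbf v(N)$ so that $\varepsilon\to0$ with either prescribed sign.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
The following are equivalent.
\begin{enumerate}[(a)]
\item Problem \eqref{TNK} is commensurable.
\item Some scheme solves \eqref{TNK}.
\item There are a scheme and a constant $K$ such that the output has gap at most $K\Delta^*$ on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:upper} shows that (a) implies (b), and (b) implies (c) with $K=1$. If (a) fails, then (c) fails by Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Uniform Bounds}

In this subsection $p=1$. Antisymmetry turns out to be unnecessary, while the restriction to one inflection point cannot be relaxed.

\begin{corollary}\label{cor:infl}
If $f''$ changes sign at most once, then a scheme solves \eqref{TNK}. For the quartic $f(x)=-x(1-x)(x-\alpha)^2$ on $[0,1]$, with $0<\alpha<1$, a scheme solves \eqref{TNK} if and only if $\alpha$ is rational.
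\end{corollary}
\begin{proof}
Suppose that $a<a'<a''$ are consecutive contact points. The cost $g$ is positive between them, so $g''$ takes negative values in both $(a,a')$ and $(a',a'')$. It takes positive values near $a'$. Thus $f''$ changes sign at least twice. With at most one sign change, every contact set therefore has at most two points, and the problem is commensurable.

For the quartic, $C(0)=\{0,\alpha,1\}$. When $C(0)$ contains both endpoints, $C(\lambda)$ is a single endpoint for each $\lambda\ne0$. Now apply Theorem~\ref{thm:dichotomy}.
\end{proof}

For polynomials with integer coefficients, the loss can be as large as any power of $n$. Let $T_d$ be the Chebyshev polynomial, defined by $T_d(\cos t)=\cos dt$, and let $\varphi$ be Euler's function.

\begin{theorem}[Chebyshev objectives]\label{thm:cheb}
Let $f=T_d$ on $[-1,1]$, with $d\ge2$. A scheme solves \eqref{TNK} if and only if $d\in\{2,3,4,6\}$. For every other $d$, the instances \eqref{eq:inst} with $\lambda=0$ satisfy
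\[
\Delta^*=\Theta\big(n^{1-\varphi(d)}\big),
\]
while every scheme has gap $\Omega(1/n)$ for infinitely many $N$. Some scheme has gap $O(1/n)$ on these instances.
\end{theorem}
\begin{proof}
We have $C(0)=\{\cos(2\pi j/d):j\in\Z\}$. For $d\in\{2,4,6\}$ these numbers are rational and include both endpoints, so the problem is commensurable. The case $d=3$ follows from Corollary~\ref{cor:infl}.

For any other $d$, put $\beta=\cos(2\pi/d)$. The field $\mathbb K=\Q(\beta)$ is totally real of degree $r=\varphi(d)/2\ge2$. The group $\Lambda=\Lambda(0)$ is generated by the numbers $1-T_j(\beta)$, $j\ge1$. Their rational span is $(1-\beta)\Q[\beta]=\mathbb K$. So $\Lambda$ has rank $r$ and is not discrete in $\R$. The interior maxima of $T_d$ are nondegenerate and $T_d'(\pm1)\ne0$, so $\nu=2$. Theorem~\ref{thm:lower} gives the bound $\Omega(1/n)$. Taking $\mathbf v=0$ in \eqref{eq:spread}, with $a_1$ interior, gives a scheme with gap $O(1/n)$. The finitely many small $N$ can be stored.

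We next bound $\Delta^*$ from below. A fixed integer multiple of the residual $\delta$ is a nonzero algebraic integer of $\mathbb K$, and its conjugates are $O(n)$. Its norm is at least $1$ in absolute value, so $|\delta|=\Omega(n^{1-r})$. By \eqref{eq:jensen}, $\Delta^*=\Omega(n^{1-2r})$.

For the upper bound, let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_r$ be the real embeddings of $\mathbb K$. They map $\Lambda$ onto a lattice in $\R^r$. For $Q\ge1$, Minkowski's theorem gives a nonzero $\xi\in\Lambda$ with
\[
|\xi|=O(Q^{1-r}),\qquad|\sigma_i\xi|\le Q\quad(i\ge2).
\]
Fix a $\Q$-basis $\zeta_1,\dots,\zeta_r$ of $\mathbb K$ with $\zeta_l\Lambda\subset\Lambda$ for all $l$; a suitable integer multiple of any basis will do. Write $\tau/\xi=\sum t_l\zeta_l$ with $t_l\in\Q$, and put $\mu=\xi\sum\lfloor t_l\rfloor\zeta_l\in\Lambda$. Then $|\sigma_i(\tau-\mu)|=O(|\sigma_i\xi|)$ for every $i$. Hence $|\tau-\mu|=O(Q^{1-r})$, and all conjugates of $\mu$ are $O(Q)$. Expanding $\mu$ in a fixed basis of the lattice shows that $\mu=\mathbf a\cdot\mathbf v$ for a balanced $\mathbf v$ with $\|\mathbf v\|_\infty=O(Q)$. Take $Q$ to be a small constant times $N$. Then \eqref{eq:spread} gives $\Delta^*=O(n^{1-2r})$.
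\end{proof}

The first failure is $T_5(x)=16x^5-20x^3+5x$, which is antisymmetric and has three inflection points. Its contact points at $\lambda=0$ are $1$ and $(-1\pm\sqrt5)/4$. On the instances $n=3N$, $M=N/2+1$, the optimal gap is $\Theta(n^{-3})$, yet no scheme achieves $o(1/n)$. Adding $26x$ makes the objective strictly increasing and changes neither the optimal solutions nor their gaps.

\subsection{Non-uniform Bounds}

We now return to the objectives that motivated \cite{FHT}. Call $f$ a \emph{sigmoid} if it is analytic on a neighborhood of $[0,1]$ and, for some $c\in(0,1)$, satisfies $f''>0$ on $(0,c)$ and $f''<0$ on $(c,1)$. Probit and logistic curves with their center in $(0,1)$ are examples.

\begin{theorem}\label{thm:boxes}
Let $f$ be a sigmoid, and let $f_\ell=f$ and $I_\ell\subset[0,1]$ for all $\ell$.
\begin{enumerate}[(a)]
\item If no $I_\ell$ lies in the interior of another, then a scheme solves \eqref{TNK}.
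\item There are nested intervals $I_1\subset I_2$, both with $c$ in their interior, with the following property. For every scheme there is $\kappa>0$ such that, on instances with arbitrarily large $n$, its objective value is at least $\kappa$ below the optimum.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w(x)=f(x)-\lambda x$. There are $0\le y_-\le y_+\le1$ such that $w$ is strictly decreasing on $[0,y_-]$, strictly increasing on $[y_-,y_+]$, and strictly decreasing on $[y_+,1]$.

(a) Suppose that $w$ has two maximizers $a<b$ on an interval $[l,u]$. Then
\[
a=l<y_-<b=\min(u,y_+).
\]
Suppose that a second interval $[l',u']$ has maximizers $a'<b'$, with $a'\ge a$. If $a'>a$, then $w(b')=w(a')<w(a)=w(b)$. So $b'<b\le y_+$, and hence $u'=b'<u$. This puts $[l',u']$ in the interior of $[l,u]$, which is excluded. Thus $a'=a$, and then $b'=b$. All contact sets with more than one point are therefore the same pair, and the problem is commensurable.

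(b) As $\lambda$ increases to $f'(c)$, both $y_\pm$ tend to $c$, and
\[
w(0)-w(y_+)\ \to\ f(0)-f(c)+cf'(c)\ >0
\]
by strict convexity. Fix $\lambda<f'(c)$ with $0<y_-<c<y_+<1$ and $w(0)>w(y_+)$. For each $u\in(c,y_+)$ there is a unique $l(u)\in(0,y_-)$ with $w(l(u))=w(u)$. The contact points of $[l(u),u]$ are its two endpoints, and $w'$ is nonzero at both. The length $u-l(u)$ is continuous and strictly increasing in $u$. So we can choose two such intervals whose lengths have an irrational ratio. Then $\Lambda(\lambda)$ is not discrete and $\nu=1$. By Theorem~\ref{thm:lower}, $\Delta^*\to0$ on the instances \eqref{eq:inst}, while the gap of any scheme exceeds a positive constant infinitely often.
\end{proof}

\section{Conclusion and Future Work}

We have characterized the analytic objectives and finite families of bounds for which continuous equality knapsack admits a constant-time algorithm in the subanalytic model. The reason such an algorithm exists in the setting of \cite{FHT} is that each supporting line touches the objective at most twice. A third contact point at an irrational position rules it out, as does a second variable range whose chord has the same slope and an incommensurable length.

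Two questions remain. The first is the rate at which the number of operations must grow with $n$ in the incommensurable case. Our proof gives none, because it does not control the size of the base point in Lemma~\ref{lem:recur}. The second concerns several coupling constraints. There the differences of contact points generate a subgroup of $\R^k$, and it is natural to ask whether its discreteness again decides the matter.

\end{document}
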